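# Learning low-energy quantum dynamics from Gibbs states at the Boltzmann cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the coefficients of a Hamiltonian from its Gibbs state requires a number of copies exponential in the inverse temperature $\beta$. We show that learning its dynamics has a different cost, set by the energy scale one asks about. Let $H$ be an unknown linear combination of $m$ known Pauli strings, with no assumption of locality, spectral gap or fast mixing. From copies of the Gibbs state alone, we learn an effective Hamiltonian that reproduces the real-time response to given probes at all energy transfers up to $W$. The number of copies is $e^{\beta W}$ times a polynomial in $m$, $\beta$ and the remaining parameters, and the running time is polynomial in this number and the system size. The factor $e^{\beta W}$ is necessary. Consequently, spectral functions at thermal frequencies and regularized out-of-time-order correlators can be predicted in polynomial time down to inverse-polynomial temperatures. Any unitary experiment that does at most $W$ work on the system can be emulated at the same Boltzmann cost. The proof turns the Crooks fluctuation relation into a separation oracle whose noise is controlled by its own signal.

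## I. Introduction

A model of a quantum material is judged by its predictions: the spectra it shows, the currents it carries, the way it responds to a pulse. Many of the interesting predictions concern temperatures far below the microscopic couplings, where the useful model is an effective one, accurate only at low energies.

We study how to obtain such a model from static data. We receive independent copies of the Gibbs state
$$\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$$
of an unknown Hamiltonian $H$, and we have no access to the evolution $e^{-iHt}$.

The established route is to learn every coefficient of $H$. For lattice Hamiltonians with couplings of order one, Chen, Anshu and Nguyen [CAN25] do so with $e^{\mathrm{poly}(\beta)}\log n$ copies, and Yang [Yan26] has improved the prefactor to $e^{O(\beta)}$. This is the limit of that route, since $e^{\Omega(\beta)}$ copies are necessary [HKT22].

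The lower bound comes from parameters that govern excitations which are almost never present. It does not exclude learning the physics at the thermal scale. The identifiability equation of [CAN25] suggests trying, because it compares two Hamiltonians frequency by frequency, in a norm weighted by the state.

> *How much of the dynamics can be learned efficiently from a thermal state, at a temperature where the coefficients cannot?*

We answer with a bound whose exponential factor is sharp. Throughout,
$$H=\sum_{\gamma=1}^m h_\gamma P_\gamma,\qquad \sum_\gamma|h_\gamma|\le J,$$
where $\beta$, $J$ and the $n$-qubit Pauli strings $P_\gamma$ are known. The strings may have any weight and overlap in any way. Lattice models, dense spin glasses, SYK models and molecular Hamiltonians in a finite basis are all included.

Write $A_H(t)=e^{iHt}Ae^{-iHt}$. A **$(W,T)$-filter** is a complex measure $\mu$ on the time axis such that
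$$\int|\mu|(dt)\le1,\qquad \int|t|\,|\mu|(dt)\le T,\qquad \hat\mu(\nu):=\int e^{i\nu t}\mu(dt)=0\quad\text{for }\nu>W .$$
The operator $A_H[\mu]:=\int A_H(t)\,\mu(dt)$ is $A$ with each energy transfer $\nu$ weighted by $\hat\mu(\nu)$. Thus $W$ is an energy cutoff and $1/T$ is a resolution. Below, $\mathrm{Poly}$ denotes a fixed polynomial in $m,\ p,\ \beta J,\ \beta W,\ T/\beta,\ 1/\epsilon$ and $\log(1/\delta)$.

**Theorem I.1** (Learning the dynamics below energy $W$). *Let $\mathcal A$ be a set of $p$ unitaries ("probes") given by circuits, and let $W\ge0$. There is a protocol that, with probability at least $1-\delta$, outputs $H'=\sum_\gamma h'_\gamma P_\gamma$ such that*
$$\big\|\big(A_H[\mu]-A_{H'}[\mu]\big)\sqrt\rho\,\big\|_2\le\epsilon\qquad\text{for every }A\in\mathcal A\text{ and every }(W,T)\text{-filter }\mu .$$
*It measures one copy at a time and has*
$$\text{sample complexity}\quad N=e^{\beta W}\cdot\mathrm{Poly},$$
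*and time complexity polynomial in $N$, $n$ and the size of the circuits.*

For example, let $\mathcal A$ consist of all Pauli strings of constant weight, and take the normalized filter
$$\mu(dt)\propto e^{-i\omega_0t}\big(\sin(\Delta t/4)/t\big)^4dt. \tag{1}$$
Its response $\hat\mu$ is a nonnegative bump supported on $[\omega_0-\Delta,\omega_0+\Delta]$ with $\hat\mu(\omega_0)=1$, and $T=O(1/\Delta)$. Then $\operatorname{Tr}(\rho BA_H[\mu])$ is the spectral weight of $B$ and $A$ near $\omega_0$, the quantity behind scattering intensities and Kubo formulas. The theorem lets us replace $H$ by the known $H'$, after which Hadamard tests on further copies of $\rho$ estimate it. If $m$, $\beta J$ and $1/(\beta\Delta)$ are polynomial in $n$, all frequencies up to $O(\beta^{-1}\log n)$ are accessible in polynomial time.

The same $H'$ also reproduces exponentially many higher correlation functions.

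**Corollary I.1** (All low-energy products at once). *Let $H'$ satisfy the conclusion of Theorem I.1. Take any $A_1,\dots,A_q\in\mathcal A$ and $(W,T)$-filters $\mu_j$ such that $\hat\mu_j$ vanishes above $W_j$, where $W_1+\dots+W_j\le W$ for all $j<q$. Put $B_j=(A_j)_H[\mu_j]$ and $B_j'=(A_j)_{H'}[\mu_j]$. Then*
$$\big\|(B_q\cdots B_1-B_q'\cdots B_1')\sqrt\rho\,\big\|_2\le q\,e^{\beta W/2}\epsilon .$$

Some quantities suppress large energy transfers on their own. For these, no cutoff and no exponential remain. Let $\|Y\|_\rho^2=\operatorname{Tr}(Y^\dagger\sqrt\rho\,Y\sqrt\rho)$ be the Kubo–Martin–Schwinger (KMS) norm.

**Corollary I.2** (Polynomial cost at every temperature). *Each of the following can be done with probability $1-\delta$, using a number of copies polynomial in $m,p,\beta J,T/\beta,1/\epsilon,\log(1/\delta)$ and polynomial time.*

*(a) Output $H'$ with $\|A_H(t)-A_{H'}(t)\|_\rho\le\epsilon$ for all $A\in\mathcal A$ and $|t|\le T$.*

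*(b) For fixed $k\ge2$, given $A_j\in\mathcal A$ and $|t_j|\le T$, estimate to error $\epsilon$*
$$\operatorname{Tr}\big[\rho^{1/k}(A_1)_H(t_1)\cdots\rho^{1/k}(A_k)_H(t_k)\big].$$

The case $k=4$ contains the regularized out-of-time-order correlator of [MSS16].

Our second theorem concerns arbitrary control. An **experiment** consists of circuits $G_0,\dots,G_q$ and real times with $\sum_j|t_j|\le T$. Its first $j$ stages apply
$$U_j(H)=G_je^{-iHt_j}\cdots G_1e^{-iHt_1}G_0 .$$
The **work** $w_j$ is the difference between the outcomes of measuring $H$ after and before applying $U_j(H)$ to $\rho$.

**Theorem I.2** (Emulating experiments of bounded work). *Suppose that $\Pr[w_j>W]\le\eta$ for every $j<q$. There is a protocol with the complexities of Theorem I.1, for $p=2q$, that with probability at least $1-\delta$ outputs $H'$ such that*
$$\tfrac12\big\|U_q(H)\rho\,U_q(H)^\dagger-U_q(H')\rho\,U_q(H')^\dagger\big\|_1\le4q\sqrt\eta+\epsilon .$$

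So queries to the unknown evolution can be traded for static copies, at a price given by the Boltzmann factor of the work. That price cannot be lowered.

**Theorem I.3** (The Boltzmann factor is necessary). *Let $\beta W\ge4$, $\epsilon\le1/8$ and $\delta\le1/3$. Any protocol with the guarantee of Theorem I.1 or Theorem I.2 needs at least $e^{\beta W}/9$ copies, already for one qubit with $J=W/2$ and $T=O(\beta)$.*

### A. The protocol and key ideas

**A hyperplane from detailed balance.** Consider first a classical system and a reversible move. A guess $H'$ predicts that the move changes the energy by $\omega$, while the true change is $w$. In equilibrium, the reverse move occurs $e^{-\beta w}$ times as often as the forward one.

Record the change of each term $P_\gamma$ in forward moves, and subtract the same record for reversed moves, weighted by $e^{\beta\omega}$. This gives a measurable vector $g$. Since $w-\omega$ is linear in $h-h'$,
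$$g\cdot(h-h')=\mathbb E\big[(w-\omega)(1-e^{-\beta(w-\omega)})\big]\ge0 .$$
The vector $g$ therefore confines $h$ to a half-space. If $g\cdot(h-h')$ is small, the guess predicts the energy change correctly. To treat a window of energies, we damp the moves with $\omega>W$, so that no weight exceeds $e^{\beta W}$.

**Quantum moves.** We define $\omega$ by the Gaussian operator Fourier transform with respect to $H'$. We can afford a very narrow Gaussian, because we allow polynomial time. The identity above then survives up to an explicit small error. Its right-hand side controls the difference between the two dynamics through the spectral theorem alone, so no Lieb–Robinson bound is needed.

**Reaching the exponent $\beta W$.** Weights of size $e^{\beta W}$ naively give variance $e^{2\beta W}$, and some directions in parameter space can be that noisy. We show that along the unknown direction $h-h'$ the variance is only $e^{\beta W}$ times one plus the signal, up to polynomial factors. Measuring in a basis adapted to the covariance exploits this without knowing the direction. The ellipsoid method then keeps the number of rounds polynomial in $\beta W$.

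### B. Prior work

| | Hamiltonians | Output | Copies | Time |
|---|---|---|---|---|
| [CAN25] | lattices | coefficients | $e^{\mathrm{poly}(\beta)}\log n$ | $\tilde O(ne^{\mathrm{poly}(\beta)})$ |
| [Yan26] | lattices | coefficients | $e^{O(\beta)}\log n$ | $\tilde O(ne^{O(\beta)})$ |
| [BCE+26] | $k$-local | the state | $\mathrm{poly}(n,\beta)$ | not efficient |
| Theorem I.1 | any | dynamics below $W$ | $e^{\beta W}\mathrm{poly}(m,\beta)$ | $\mathrm{poly}(n,N)$ |
| Corollary I.2 | any | dynamics in KMS norm | $\mathrm{poly}(m,\beta)$ | $\mathrm{poly}(n,m,\beta)$ |

*Table I. Guarantees at constant accuracy, for bounded coefficients and $\beta\ge1$, with $p$ and $T$ polynomial.*

Coefficient learning at fixed temperature goes back to [AAKS21, HKT22, BLMT24]. It now extends to unknown lattice structure [Ber26], metastable states [Ber26, WYC26] and the SYK model [AACH26, SZ26]. The work [PSA26] goes in the direction opposite to ours, inferring couplings from the dynamical structure factor. We know of no earlier efficient guarantee for predicting the dynamics of general Hamiltonians from thermal states at inverse-polynomial temperature.

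The closest technique is Bergamaschi's stationarity test [Ber26], which builds on [CKG23, BCV25]. It identifies the drift of $H-H'$ under the Gibbs sampler of $H'$ with a nonnegative entropy production. Yang [Yan26] uses this sign to run stochastic gradient descent. We take from these works the idea that detailed balance gives a direction of progress. Both then use locality to pass to coefficients, at a cost exponential in $\beta$. What is new here is a test with a tunable energy window, its variance bound, and a soundness proof for dynamics that uses no locality.

The operator Fourier transform is from [CKBG23, CKG23], and its use for comparing two Hamiltonians is from [CAN25]. Our stationarity term is a double-commutator form of the constraints in [QR19, BAL19]. The weighting of forward and reverse moves follows the Crooks–Tasaki relation [Cro99, Tas00]. The role of rare reverse events in its sample cost was explained in [Jar06]. We also borrow recursive preconditioning from [KLSU19] and shallow cuts from [GLS88].

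### C. Discussion and open problems

- **What is learned.** The coefficients $h'$ need not be close to $h$, and we do not claim that the Gibbs state of $H'$ is close to $\rho$. Predictions combine $H'$ with further copies of $\rho$. For Theorem I.2, the model $H'$ depends on the experiment.
- **Polynomial factors.** Our polynomials have high degree, and our measurements may act coherently on a whole copy. On lattices, can the $\log n$ scaling of [CAN25] be combined with polynomial dependence on $\beta$?
- **Ancillas.** A known thermal bath or maximally mixed ancillas can be counted as part of the system. Pure ancillas are a source of free energy and are not covered by Theorem I.2. What is their exact cost?
- **Other inputs.** We use exact Gibbs states. An extension to metastable states is open.

### Roadmap

Section II fixes notation. Section III proves the work identity, the variance bound and soundness. Section IV gives the protocol and derives the results above. The appendix treats the implementation of the measurements.

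## II. Preliminaries

### Notations

From now on we choose units with $\beta=1$. After enlarging $J$ and $T$, we assume $J,T\ge2$ and $\|h\|_1\le J/2$, and we take $\epsilon,\delta<1$. Guesses satisfy $\|h'\|_1\le J$. We write
$$H_v=\sum_\gamma v_\gamma P_\gamma,\qquad D=H-H',\qquad \Omega=\sqrt\rho,\qquad K=e^W .$$
Here $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm. The Hilbert–Schmidt inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. We put $\operatorname{Re}Y=(Y+Y^\dagger)/2$, and $\lesssim$ hides absolute constants.

### A. Gibbs state and Liouvillians

The maps $L=[H,\cdot]$ and $L'=[H',\cdot]$ are self-adjoint on Hilbert–Schmidt space, with spectra in $[-2J,2J]$. Matrix elements are taken in an eigenbasis of $H$, with energies $E_i$ and Gibbs weights $\rho_i$. For every operator $Y$ and function $u$,
$$u(L)(Y\Omega)=(u(L)Y)\,\Omega,\qquad e^{iL't}(Y\Omega)=Y_{H'}(t)\,e^{iL't}\Omega,\qquad \|e^{iL't}\Omega-\Omega\|_2\le|t|\,\|L'\Omega\|_2. \tag{2}$$

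A **$(W,T)$-window** is a $T$-Lipschitz function $u:\mathbb R\to\mathbb C$ with $|u|\le1$ that vanishes on $(W,\infty)$. The response of a $(W,T)$-filter is such a window, and $A_H[\mu]=\hat\mu(L)A$.

### B. Operator Fourier transforms

Fix $\sigma\in(0,1/2]$ and let
$$f(t)=(2\sigma^2/\pi)^{1/4}e^{-\sigma^2t^2},\qquad \hat f(x)=(2\pi\sigma^2)^{-1/4}e^{-x^2/4\sigma^2}.$$
The function $f^2$ is a probability density with variance $1/(4\sigma^2)$. For a unitary $V$, define, always with respect to the guess,
$$\hat V(\omega)=\frac1{\sqrt{2\pi}}\int V_{H'}(t)e^{-i\omega t}f(t)\,dt=\hat f(\omega-L')V .$$
Plancherel's theorem and differentiation of the Gaussian give
$$\int\hat V^\dagger\hat V\,d\omega=\int\hat V\hat V^\dagger\,d\omega=I,\qquad (L'-\omega)\hat V=2\sigma^2\,\partial_\omega\hat V. \tag{3}$$

### C. A scalar function

Put $\varphi(x)=x(1-e^{-x})\ge0$. For all real $x$,
$$\varphi(x)\ge\max(1,e^{-x})\frac{x^2}{1+|x|},\qquad \varphi(x)\ge4(1-e^{-x/2})^2,\qquad e^{-x}\le2+\varphi(x). \tag{4}$$
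The first bound follows from $\varphi(x)=\max(1,e^{-x})|x|(1-e^{-|x|})$ and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$. The second is Cauchy–Schwarz applied to $\int_0^xe^{-y/2}dy$. The third rearranges to $(1+x)(e^{-x}-1)\le1$. This is clear for $x<-1$ and follows from $1+x\le e^x$ otherwise.

## III. The work identity

Fix a guess $H'$ and a list $\mathcal V$ of $p$ unitaries, which may depend on $H'$. The forward and reverse weights are
$$a(\omega)=\frac1{1+e^{\omega-W}},\qquad b(\omega)=e^\omega a(\omega).$$
They satisfy $0<a<1$, $0<b<K$, $a'=-a(1-a)$ and $b'=ab$. For Hermitian $Y$, define
$$Q_V(Y)=\operatorname{Re}\int\Big(a\,\hat V^\dagger[Y,\hat V]-b\,[Y,\hat V]\hat V^\dagger\Big)d\omega,\qquad Q_0(Y)=[H',[Y,H']],$$
and the **work observable**
$$Q(Y)=\sum_{V\in\mathcal V}Q_V(Y)+\frac K{\sigma^2}\,Q_0(Y).$$
It is Hermitian and linear in $Y$, and its definition does not involve $H$. By (3), $\|Q_V(Y)\|\le4K\|Y\|$. Also $\|Q_0(Y)\|\le4J^2\|Y\|$. Hence
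$$\|Q(H_v)\|\le\Gamma|v|,\qquad \Gamma:=8\sqrt m\,pJ^2K/\sigma^2. \tag{5}$$

For each $V$, the measure $\rho_j|\hat V(\omega)_{ij}|^2d\omega$ is a probability law on triples $(i,j,\omega)$. Under it, $\omega$ is the predicted work and $w=E_i-E_j$ is the true work. Define
$$\mathcal E_V=\mathbb E\big[a(\omega)\varphi(w-\omega)\big],\qquad \mathcal E_0=\sum_{i,j}\rho_j|H'_{ij}|^2\varphi(E_i-E_j),$$
and the **defect**
$$\mathcal E=\sum_{V\in\mathcal V}\mathcal E_V+\frac K{\sigma^2}\,\mathcal E_0 .$$
All these terms are nonnegative. The first two bounds in (4) give
$$\|[H,H']\Omega\|_2^2\le(1+2J)\,\mathcal E_0,\qquad \|L'\Omega\|_2^2\le\frac{\mathcal E_0}4\le\frac{\sigma^2\mathcal E}{4K}. \tag{6}$$

### A. The mean of the work observable

Let $F(\omega)=\operatorname{Tr}(\rho\hat V^\dagger\hat V)$ and $R(\omega)=\operatorname{Tr}(\rho\hat V\hat V^\dagger)$. Since $\rho_i=e^{-w}\rho_j$, the third bound in (4) gives
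$$\int bR\,d\omega=\mathbb E\big[a(\omega)e^{\omega-w}\big]\le2+\mathcal E_V. \tag{7}$$

**Lemma III.1** (The work identity). *We have $\operatorname{Tr}\rho\,Q_0(D)=\mathcal E_0$ and*
$$\operatorname{Tr}\rho\,Q_V(D)=\mathcal E_V-\sigma^2\int\big(a(1-a)F+abR\big)d\omega .$$
*Consequently, $\operatorname{Tr}\rho\,Q(D)\ge\mathcal E/2-3p\sigma^2$.*

*Proof.* For any operator $Y$ and real $\omega$, expansion in the eigenbasis gives
$$\operatorname{Tr}\big(\rho\,Y^\dagger\,(L-\omega)Y\big)-e^\omega\operatorname{Tr}\big(\rho\,((L-\omega)Y)\,Y^\dagger\big)=\sum_{i,j}\rho_j|Y_{ij}|^2\varphi(E_i-E_j-\omega). \tag{8}$$
The choice $Y=H'$, $\omega=0$ proves the claim for $Q_0$.

By (3), $[D,\hat V]=(L-\omega)\hat V-2\sigma^2\partial_\omega\hat V$. By (8), the first term contributes $\mathcal E_V$ to $\operatorname{Tr}\rho\,Q_V(D)$. The second contributes
$$-\sigma^2\int(aF'-bR')\,d\omega=\sigma^2\int(a'F-b'R)\,d\omega,$$
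where the boundary terms vanish by Gaussian decay. Substituting $a'$ and $b'$ gives the identity.

Finally, $\int F\,d\omega=1$ and (7) give
$$\operatorname{Tr}\rho\,Q_V(D)\ge\mathcal E_V-\sigma^2\big(\tfrac14+2+\mathcal E_V\big)\ge\mathcal E_V/2-3\sigma^2 .$$
Sum over $V$. ∎

### B. The signal controls the noise

The norm of $Q(D)$ can be of order $K$. Its second moment contains only one power of $K$, unless the mean is large as well.

**Lemma III.2** (Variance along the error). *We have*
$$\operatorname{Tr}\rho\,Q(D)^2\lesssim(pJ^2/\sigma)^2\,K\,(1+\mathcal E).$$

*Proof.* The left-hand side equals $\|Q(D)\Omega\|_2^2$. Fix $V$, and put $B=\int b\hat V\hat V^\dagger d\omega$ and $\Psi=\int b\hat VD\hat V^\dagger d\omega$. Then $\|B\|\le K$. The forward part of $Q_V(D)$ has norm at most $2\|D\|$, and the reverse part equals $\Psi-\tfrac12(DB+BD)$.

For any operator-valued function $Y(\omega)$, the Cauchy–Schwarz inequality gives
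$$\Big\|\int b\,\hat V\,Y\,d\omega\Big\|_2^2\le\|B\|\int b\,\|Y\|_2^2\,d\omega .$$
Take $Y=\hat V^\dagger\Omega$ and $Y=D\hat V^\dagger\Omega$, and use (7):
$$\|B\Omega\|_2^2\le K(2+\mathcal E),\qquad \|\Psi\Omega\|_2^2\le\|D\|^2K(2+\mathcal E).$$
This handles $\Psi\Omega$ and $DB\Omega$. For the remaining product we move $D$ through the state:
$$BD\Omega=B\Omega D-B(L'\Omega).$$
By (6), $\|B(L'\Omega)\|_2\le K\|L'\Omega\|_2\le\sqrt{K\mathcal E}$. Since $\|D\|\le2J$, we obtain
$$\|Q_V(D)\Omega\|_2\lesssim J\sqrt{K(1+\mathcal E)} .$$

Next let $C=[H,H']$, so that $\|C\|\le2J^2$ and $Q_0(D)\Omega=L'(C\Omega)-C(L'\Omega)$. By (6), $\|Q_0(D)\Omega\|_2\lesssim J^2\sqrt{\mathcal E_0}$. Hence
$$\frac K{\sigma^2}\|Q_0(D)\Omega\|_2\lesssim\frac{J^2}\sigma\sqrt{K\mathcal E}.$$
Add the $p+1$ bounds. ∎

### C. A small defect gives the right dynamics

**Lemma III.3** (Soundness). *For every $V\in\mathcal V$ and every $(W,T)$-window $u$,*
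$$\big\|\big(u(L)-u(L')\big)(V\Omega)\big\|_2\le4T\sqrt{J\mathcal E/\sigma}+3T\sigma .$$

*Proof.* **Comparing true and predicted work.** We claim that, for all real $w$ and $\omega$,
$$|u(w)-u(\omega)|^2\le4T^2a(\omega)\varphi(w-\omega). \tag{9}$$
If both arguments exceed $W$, the left-hand side vanishes. Otherwise put $x=w-\omega$. Since $b$ is increasing,
$$a(\omega)\max(1,e^{-x})\ge a(\min(w,\omega))\ge\tfrac12 .$$
By (4), the right-hand side of (9) is then at least $2T^2x^2/(1+|x|)$. As $T\ge2$, this is at least $\min(4,T^2x^2)$, which bounds the left-hand side. Averaging (9) gives
$$\int\big\|(u(L)-u(\omega))(\hat V(\omega)\Omega)\big\|_2^2\,d\omega\le4T^2\mathcal E .$$

**Moving the filter onto the vector.** Let $\xi=V\Omega$, a unit vector, and let $\xi(\omega)=\hat f(\omega-L')\xi$. By Plancherel's theorem, (2) and (6),
$$\int\|\xi(\omega)-\hat V(\omega)\Omega\|_2^2\,d\omega=\int f(t)^2\|e^{iL't}\Omega-\Omega\|_2^2\,dt\le\frac{\|L'\Omega\|_2^2}{4\sigma^2}\le\frac{\mathcal E}{16}.$$
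Therefore $\Phi(\omega):=(u(L)-u(\omega))\xi(\omega)$ satisfies
$$\Big(\int\|\Phi(\omega)\|_2^2\,d\omega\Big)^{1/2}\le2T\sqrt{\mathcal E}+\tfrac12\sqrt{\mathcal E}\le3T\sqrt{\mathcal E}. \tag{10}$$

**Summing over frequencies.** Let $c_\sigma=\int\hat f=(8\pi)^{1/4}\sqrt\sigma\ge2\sqrt\sigma$. Then $\hat f/c_\sigma$ is the density of a centered Gaussian $Z$ of variance $2\sigma^2$. With $\tilde u(x)=\mathbb E\,u(x+Z)$,
$$\frac1{c_\sigma}\int\Phi(\omega)\,d\omega=u(L)\xi-\tilde u(L')\xi,\qquad |\tilde u-u|\le\sqrt2\,T\sigma .$$
By (10) and Cauchy–Schwarz, the range $|\omega|\le3J$ contributes at most $3T\sqrt{6J\mathcal E}/c_\sigma\le4T\sqrt{J\mathcal E/\sigma}$.

Outside this range, the spectral theorem for $L'$ gives $\|\Phi(\omega)\|_2\le2\hat f(|\omega|-2J)$. The contribution is at most $2\Pr[|Z|>J]\le\sqrt2\,\sigma$. Finally, $\sqrt2(T+1)\sigma\le3T\sigma$. ∎

## IV. The learning protocol

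### A. Measuring the work observables

Lemma III.2 concerns a direction that the learner does not know. The next lemma gives an estimate whose error adapts to the variance in every direction simultaneously.

**Lemma IV.1** (Estimation relative to the variance). *Let $v\mapsto O(v)$ be a linear map from $\mathbb R^m$ to Hermitian operators with $\|O(v)\|\le\Gamma|v|$. Let $0<\lambda\le\Gamma^2$ and $\zeta,\delta\in(0,1)$, and put $\ell=\lceil\log_2(\Gamma^2/\lambda)\rceil$. Using*
$$O\Big(\big(m^4\Gamma^2/\lambda+m^2/\zeta^2\big)\log\big(2m(\ell+1)/\delta\big)\Big)$$
*copies of $\rho$, each for one measurement of some $O(v)$, one can find $g\in\mathbb R^m$ such that, with probability $1-\delta$,*
$$\big|g\cdot v-\operatorname{Tr}\rho\,O(v)\big|\le\zeta\sqrt{\operatorname{Tr}\rho\,O(v)^2+\lambda|v|^2}\qquad\text{for all }v .$$

*Proof.* Consider the quadratic forms $\Sigma(v)=\operatorname{Tr}\rho\,O(v)^2$ and $S_j(v)=\Sigma(v)+\lambda_j|v|^2$, where $\lambda_j=2^{-j}\Gamma^2$. For $j=0,\dots,\ell$ we construct known forms $\hat S_j$ with
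$$\tfrac12S_j\le\hat S_j\le\tfrac32S_j .$$
We may take $\hat S_0(v)=\Gamma^2|v|^2$.

Given $\hat S_j$, let $e_1,\dots,e_m$ be an orthonormal basis for it. Each vector $v=e_k\pm e_l$ has $S_j(v)\le8$. Hence $\Sigma(v)\le8$ and $\|O(v)\|^2\le8\Gamma^2/\lambda_j$. The square of the outcome of measuring $O(v)$ therefore has mean $\Sigma(v)$ and variance at most $64\Gamma^2/\lambda_j$.

A median of means estimates each such $\Sigma(v)$ to error $1/(8m)$, using $O(m^2\Gamma^2/\lambda_j)$ copies times the logarithm in the statement. Polarization gives a form $\hat\Sigma$ whose entries in this basis have error at most $1/(16m)$. Thus
$$|\hat\Sigma(v)-\Sigma(v)|\le\tfrac1{16}\hat S_j(v)\le\tfrac3{16}S_{j+1}(v),$$
and $\hat S_{j+1}=\hat\Sigma+\lambda_{j+1}|\cdot|^2$ continues the induction.

Finally, take an orthonormal basis for $\hat S_\ell$. Each $O(e_k)$ has variance at most $2$. Estimate its mean to error $\zeta/\sqrt{2m}$, and define $g$ by linearity. The error at $v$ is at most $\zeta\sqrt{\hat S_\ell(v)/2}\le\zeta\sqrt{S_\ell(v)}$, and $\lambda_\ell\le\lambda$. The costs of the stages form a geometric series. A union bound finishes the proof. ∎

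**Condition IV.1.** For a sufficiently small absolute constant $c>0$, set
$$\sigma=\frac{\epsilon^2}{1600\,T^2mpJ},\qquad \zeta=\frac{c\,\sigma^3}{pJ^2\sqrt K},\qquad s=4p\sigma^2,\qquad r=\frac s{3\Gamma}.$$

**Lemma IV.2** (A separating hyperplane). *For any guess with $\|h'\|_1\le J$, using $K\cdot\mathrm{Poly}$ copies one can find $g$ such that, with probability $1-\delta$,*
$$g\cdot(h-h')\ge\mathcal E/4-s,\qquad |g|\le3\Gamma. \tag{11}$$

*Proof.* Apply Lemma IV.1 to $O(v)=Q(H_v)$ with $\lambda=K$. By (5) and Condition IV.1, both $\Gamma^2/K$ and $\zeta^{-2}$ are $K\cdot\mathrm{Poly}$.

At $v=h-h'$ we have $|v|\le2J$. For small enough $c$, Lemma III.2 bounds the estimation error there by $\sigma^2\sqrt{1+\mathcal E}\le\sigma^2+\mathcal E/4$. Together with Lemma III.1, this gives the first inequality. The second follows from $|g|\le\Gamma+\zeta\sqrt{\Gamma^2+K}$. ∎

### B. The algorithm

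We recall the shallow-cut step [GLS88], with a short proof.

**Lemma IV.3.** *Let $\mathsf C\subset\mathbb R^m$ be an ellipsoid with center $h'$, let $g\ne0$, and let $\Delta=\max_{x\in\mathsf C}g\cdot(x-h')$. The set $\{x\in\mathsf C:g\cdot(x-h')\ge-\Delta/(2m)\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(24m)}\operatorname{vol}\mathsf C$.*

*Proof.* By an affine change of variables, the set is $\{|x|\le1,\ x_1\ge-\alpha\}$ with $\alpha=1/(2m)$. Put $\kappa=1/(3m)$. Every point of the set satisfies
$$|x|^2-1+\kappa(x_1-1)(x_1+\alpha)\le0 .$$
This defines an ellipsoid. Completing the square shows that its squared volume, relative to the unit ball, is at most $(1+\kappa\alpha+\kappa^2/4)^m/(1+\kappa)$. The logarithm of this ratio is at most $-\kappa/2+m\kappa^2/4+\kappa^2/2\le-1/(12m)$. ∎

**Algorithm IV.1** (Learning an effective Hamiltonian). The input includes a rule that assigns $p$ unitaries $\mathcal V(H')$ to each guess. Start with the Euclidean ball $\mathsf C$ of radius $J$ about the origin. Repeat the following for at most $\lceil24m^2\log(J/r)\rceil+1$ rounds.

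1. (Guess) Let $h'$ be the center of $\mathsf C$. If $\|h'\|_1>J$, set $g=-\operatorname{sign}(h')$ and go to step 4.
2. (Measure) Obtain $g$ from Lemma IV.2 for the probes $\mathcal V(H')$, with failure probability $\delta$ divided by the number of rounds.
3. (Certify) If $\max_{x\in\mathsf C}g\cdot(x-h')\le4ms$, output $H'$ and stop.
4. (Cut) Replace $\mathsf C$ by the ellipsoid of Lemma IV.3.

**Theorem IV.1** (Guarantee of the protocol). *With probability at least $1-\delta$, Algorithm IV.1 outputs $H'$ such that $\|L'\Omega\|_2\le\epsilon/T$ and*
$$\big\|\big(u(L)-u(L')\big)(V\Omega)\big\|_2\le\epsilon$$
*for every $V\in\mathcal V(H')$ and every $(W,T)$-window $u$. It uses $e^W\cdot\mathrm{Poly}$ copies. If circuits for the probes can be generated in polynomial time to inverse-polynomial accuracy, its running time is polynomial in the number of copies, $n$ and the circuit size.*

*Proof.* **Precision guarantee.** Condition on (11) holding in every round. We show that $\mathsf C$ always contains the ball $\mathsf B$ of radius $r$ about $h$. Since $r\le1/\sqrt m$, every $x\in\mathsf B$ has $\|x\|_1\le J/2+1\le J$. In particular, the claim holds initially.

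A cut coming from step 1 has $g\cdot(x-h')\ge\|h'\|_1-\|x\|_1>0$ on $\mathsf B$. A cut following step 3 has $\Delta>4ms$, so on $\mathsf B$
$$g\cdot(x-h')\ge-s-3\Gamma r=-2s>-\Delta/(2m).$$
Both kinds of cut retain $\mathsf B$. By Lemma IV.3 there can be at most $24m^2\log(J/r)$ cuts, so the algorithm stops at step 3.

At that point $h\in\mathsf C$, and (11) gives $\mathcal E/4-s\le4ms$. Hence
$$\mathcal E\le80\,mp\,\sigma^2 .$$
Lemma III.3 now bounds the error by $40T\sqrt{mpJ\sigma}=\epsilon$. By (6), $\|L'\Omega\|_2\le5\sigma^2\sqrt{mp}\le\epsilon/T$.

**Sample complexity.** Each round uses $K\cdot\mathrm{Poly}$ copies. The number of rounds is $\mathrm{Poly}$, because $\log(J/r)\le W+\log\mathrm{Poly}$.

**Runtime.** Appendix A implements the measurements. The classical work is linear algebra in dimension $m$, with the usual rounding of ellipsoids [GLS88]. ∎

### C. From windows to predictions

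**Proof of Theorem I.1.** Apply Theorem IV.1 with $\mathcal V=\mathcal A$ and accuracy $\epsilon/2$. By (2), $A_H[\mu]\Omega=\hat\mu(L)(A\Omega)$, and
$$\big\|A_{H'}[\mu]\Omega-\hat\mu(L')(A\Omega)\big\|_2\le\int|t|\,|\mu|(dt)\;\|L'\Omega\|_2\le\epsilon/2 .$$
Since $\hat\mu$ is a $(W,T)$-window, the triangle inequality finishes the proof. ∎

**Proof of Corollary I.1.** Let $\Pi_j=B_j\cdots B_1$ and $\Pi_0=I$. For $j<q$, the operator $\Pi_j$ is a contraction whose Bohr frequencies with respect to $H$ are at most $W$. So the function $z\mapsto e^{z(L-W)}\Pi_j$ is bounded and analytic on $\operatorname{Re}z\ge0$, and has norm at most one on the imaginary axis. The Phragmén–Lindelöf principle at $z=1/2$ gives
$$\|\Omega^{-1}\Pi_j\Omega\|=\|e^{L/2}\Pi_j\|\le e^{W/2}.$$
Now telescope:
$$(B_q'\cdots B_1'-B_q\cdots B_1)\Omega=\sum_{j=1}^qB_q'\cdots B_{j+1}'\,\big[(B_j'-B_j)\Omega\big]\,\big[\Omega^{-1}\Pi_{j-1}\Omega\big].$$
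Each summand has Hilbert–Schmidt norm at most $\epsilon\,e^{W/2}$. ∎

**Proof of Corollary I.2.** (a) Let $\chi$ equal $1$ below $w_0$ and $0$ above $w_0+1$, and be linear in between. Apply Theorem IV.1 with parameters $(w_0+1,\ T+2,\ \epsilon_0)$. As probes, use the operators $A_{H'}(t)$ for $A\in\mathcal A$ and $t$ on a grid in $[-T,T]$ that has spacing at most $\epsilon/(8J)$ and contains $0$. At a grid point,
$$\chi(L)\big(A_{H'}(t)\Omega\big)\approx\chi(L')\big(A_{H'}(t)\Omega\big)\approx\chi(L')e^{iL't}(A\Omega)\approx\chi(L)e^{iLt}(A\Omega).$$
Each step has error at most $\epsilon_0$; the middle one uses (2). So $Y=A_H(t)-A_{H'}(t)$ satisfies $\|\chi(L)(Y\Omega)\|_2\le3\epsilon_0$. Since $\Omega Y=e^{-L/2}(Y\Omega)$ and $\|Y\|\le2$,
$$\|Y\|_\rho^2=\langle\chi(L)(Y\Omega),\Omega Y\rangle+\langle Y\Omega,(1-\chi(L))e^{-L/2}(Y\Omega)\rangle\le6\epsilon_0+4e^{-w_0/2}.$$
This is at most $\epsilon^2/4$ for suitable $\epsilon_0=\Theta(\epsilon^2)$ and $e^{w_0}=\Theta(\epsilon^{-4})$. The operator $Y$ is $4J$-Lipschitz in $t$, which covers the times between grid points.

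(b) Constants here may depend on $k$. Put $y=\rho^{1/(2k)}$ and $Y_j=(A_j)_H(t_j)$. The correlator is $\operatorname{Tr}\prod_j(yY_jy)$, and Hölder's inequality for Schatten norms gives $\|yYy\|_k\le\|Y\|$.

Fix a smooth step function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\chi(x)=1-\vartheta(x-w_0)-\vartheta(-x-w_0),\qquad Y_j^\pm=\vartheta(\pm L-w_0)Y_j .$$
We have $yY_j^+y=(e^{-L/(2k)}Y_j^+)\,y^2$ and $yY_j^-y=y^2\,(e^{L/(2k)}Y_j^-)$. The function $e^{-x/(2k)}\vartheta(x)$ is Schwartz, so its Fourier transform is integrable. It follows that $\|yY_j^\pm y\|_k=O(e^{-w_0/(2k)})$.

For a suitable $w_0=O(\log(2/\epsilon))$, Hölder's inequality therefore lets us replace every $Y_j$ by $\chi(L)Y_j$ with total error $\epsilon/2$. Moving the powers of $\rho$ to the right turns the correlator into
$$\operatorname{Tr}\big(\rho\,(u_1(L)A_1)\cdots(u_k(L)A_k)\big),\qquad u_j(x)=\chi(x)\,e^{-jx/k}e^{ixt_j}.$$
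The function $\chi(x)e^{-jx/k}$ is supported on $|x|\le w_0+1$, and its derivatives up to order three are $O(e^{w_0})$. So $u_j$ is $e^{O(w_0)}$ times the response of a $(w_0+1,\ O(T))$-filter.

Apply Theorem I.1 and Corollary I.1 with $W=k(w_0+1)$ and accuracy $\epsilon\,e^{-O(w_0)}$. This replaces $L$ by $L'$ with error $\epsilon/4$. The resulting expression is $e^{O(w_0)}$ times an average of expectation values of known unitaries, which Hadamard tests estimate to error $\epsilon/4$. Every factor $e^{O(w_0)}$ is polynomial in $1/\epsilon$. ∎

**Proof of Theorem I.2.** The hypothesis concerns the true trajectory, whereas the learner can test only its own. We connect the two through their overlap.

Let $\tau_j=t_1+\dots+t_j$. As probes we use
$$V_j=U_j(H')e^{iH'\tau_j}\quad(0\le j<q),\qquad V_j^-=e^{-iH't_j}V_{j-1}e^{iH't_j}\quad(1\le j\le q),$$
and we define $V_q$ by the same formula as the other $V_j$. Note that $V_j=G_jV_j^-$. Apply Theorem IV.1 with parameters $(W+1,\ T+2,\ \epsilon_0)$. Consider the unit vectors
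$$x_j=U_j(H)e^{iH\tau_j}\Omega,\qquad x_j^-=e^{-iLt_j}x_{j-1},\qquad y_j=V_j\Omega,\qquad y_j^-=V_j^-\Omega .$$
Then $x_j=G_jx_j^-$, $y_j=G_jy_j^-$ and $x_0=y_0$. The spectral measure of $L$ in $x_j$ is the law of $w_j$. Put $d_j=\|x_j-y_j\|_2$.

Let $\chi$ equal $1$ below $W$ and $0$ above $W+1$, and be linear in between. Let $u_j(\nu)=\chi(\nu)e^{i\nu t_j}$. For the low-energy part of the overlap,
$$\langle x_j^-,\chi(L)y_j^-\rangle=\langle x_{j-1},u_j(L)y_j^-\rangle\approx\langle x_{j-1},u_j(L')y_j^-\rangle\approx\langle x_{j-1},\chi(L')y_{j-1}\rangle\approx\langle x_{j-1},\chi(L)y_{j-1}\rangle .$$
Each approximation costs at most $\epsilon_0$. The first and last use the guarantee for the probes $V_j^-$ and $V_{j-1}$. The middle one uses $\|y_j^--e^{-iL't_j}y_{j-1}\|_2\le|t_j|\,\|L'\Omega\|_2$.

For the high-energy part, put $\bar\chi=1-\chi(L)$. The work hypothesis gives $\|\bar\chi x_j^-\|_2=\|\bar\chi x_{j-1}\|_2\le\sqrt\eta$. Moreover, $\langle x_j^-,\bar\chi x_j^-\rangle=\langle x_{j-1},\bar\chi x_{j-1}\rangle$. Subtracting this common value, we get
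$$\big|\langle x_j^-,\bar\chi y_j^-\rangle-\langle x_{j-1},\bar\chi y_{j-1}\rangle\big|\le\sqrt\eta\,(d_j+d_{j-1}).$$

Since $d_j^2=2-2\operatorname{Re}\langle x_j^-,y_j^-\rangle$, the two estimates give
$$d_j^2\le d_{j-1}^2+6\epsilon_0+2\sqrt\eta\,(d_j+d_{j-1}).$$
With $d=\max_jd_j$, summation yields $d^2\le6q\epsilon_0+4q\sqrt\eta\,d$. Hence $d\le4q\sqrt\eta+\sqrt{6q\epsilon_0}$.

Finally, $y_q$ is within $\epsilon_0$ of $z=U_q(H')\Omega e^{iH'\tau_q}$. The two output states are $x_qx_q^\dagger$ and $zz^\dagger$, and their trace distance is at most $\|x_q-z\|_2\le d+\epsilon_0$. Take $\epsilon_0=\epsilon^2/(24q)$. ∎

### D. Optimality

**Proof of Theorem I.3.** Let $H=-\tfrac E2Z$ on one qubit, with $E\in\{W-1,W\}$. The excited population is at most $e^{1-W}<0.05$. So the two possible states of $N$ copies have trace distance at most $Ne^{1-W}$. Identifying $E$ with probability $2/3$ requires $N\ge e^{W-1}/3\ge e^W/9$. It remains to show that $H'$ identifies $E$.

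For Theorem I.1, take the Pauli probe $X$ and the filter (1) with $\omega_0=W-1$ and $\Delta=1$. Then $\operatorname{Tr}(\rho XX_H[\mu])$ exceeds $0.95$ when $E=W-1$ and vanishes when $E=W$. The number $\langle0|XX_{H'}[\mu]|0\rangle$, which is computable from $H'$, differs from it by at most $\epsilon+0.1<1/4$.

For Theorem I.2, let $G_0$ be the Hadamard gate, $t_1=\pi$ and $G_1=I$. The work never exceeds $W$, so $\eta=0$. On input $|0\rangle$, the two values of $E$ give orthogonal outputs. The state $U_1(H')|0\rangle$ is within trace distance $\epsilon+0.1<1/2$ of the correct one. ∎

## Appendix A: Standard measurement costs

We show how to measure $Q(H_v)$ on one copy to accuracy $\varepsilon$. Here "polynomial" means polynomial in $K$, $n$, $1/\varepsilon$, the circuit size and the arguments of $\mathrm{Poly}$. The vectors used in Lemma IV.2 have $|v|\le4$.

For real $z$, completing the square gives
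$$\hat V(\omega)=e^{-z\omega+\sigma^2z^2}\,\hat f(\omega-2\sigma^2z-L')\,e^{zL'}V .$$
The time-integral representation shows that $\hat f(x-L')$ multiplies the operator norm by at most $\hat f(0)$. Also $\|e^{zL'}V\|\le e^{2J|z|}$. Optimizing over $z$ gives $\|\hat V(\omega)\|\le\hat f(|\omega|-2J)$ for $|\omega|\ge2J$.

Insert the time integrals for $\hat V$ and $\hat V^\dagger$ into $Q_V$. By Gaussian decay, the frequency integral and both time integrals can be truncated to polynomial ranges. The integrands have polynomially bounded derivatives, so Riemann sums with polynomially many points achieve error $\varepsilon$ in operator norm.

Thus $Q(H_v)$ is approximated by a Hermitian linear combination of polynomially many unitaries, with polynomially bounded coefficients. Each unitary is a product of a constant number of Pauli strings, probes, inverse probes and evolutions under the known $H'$. Linear combination of unitaries and Hamiltonian simulation [GSLW19], followed by phase estimation, measure this approximation in polynomial time. The precision is $\varepsilon$, the failure probability is $\varepsilon$, and only one copy is consumed.

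Clip the outcome to $[-\Gamma|v|,\Gamma|v|]$. Its first, second and fourth moments then differ from the ideal ones by at most $\varepsilon\cdot\mathrm{poly}(\Gamma)$. These are the only moments used in Lemma IV.1. An inverse-polynomial $\varepsilon$ therefore suffices, and the sample bound changes by at most a constant factor.
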